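# Keyless Covert Communication Over Gaussian MACs with Rate-Limited Cooperation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study covert communication over a real Gaussian multiple-access channel (MAC) whose $T$ transmitters are fed by a source through links of capacity $C$. The warden has $m<T$ antennas, and all gains are known. For almost all gains, the covert capacity tends to $(T-m)C$ as the power $P$ grows, whereas the best assignment of message sets to the transmitters achieves $TC/(m+1)$.

Our main result determines the order of the loss at finite power. Let $2\le m\le T-2$ and $\tau=(m-1)(T-m-1)$. For almost all gains, the loss at fixed $C\ge1$ is $\Theta\big((\log P)^{-1/(\tau+1)}\big)$, and the largest gap to the cut-set bound over all $C$ is $\Theta\big((\log P)^{\tau/(\tau+1)}\big)$. The codes are keyless and perfectly covert. The converse allows any secret key. It holds for every warden matrix in general position that has a transcendental cross-ratio, with $\tau$ equal to the transcendence degree of its cross-ratios.

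If the warden matrix is in general position and the receiver's matrix is injective on its null space, the gap is bounded exactly when all cross-ratios are algebraic. The main tool is a dimension-free entropy inequality for polynomial dilates of a random vector.

## I. Introduction

A covert code must deliver a message while leaving a warden unable to tell whether anything was sent. Over Gaussian channels and non-degenerate discrete channels, this limits $n$ channel uses to $O(\sqrt n)$ bits [1]–[3]. The same law governs non-degenerate MACs with independent transmitters [4]. A transmitter with several antennas escapes it by steering a null toward the warden [5]. ZivariFard and Wang [6] showed that separate transmitters can also achieve positive rates, without a key, if they share messages. In their Gaussian example, a helper that knows the messages of two transmitters cancels both signals at the warden. Further conditions for positive rates are given in [7].

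In [6], the shared messages are in place at no cost. Since sharing is what makes the rate positive, one would like to know how many covert bits are obtained for each bit delivered to a transmitter. Without covertness, questions of this kind have a standard approximate answer: a single-source Gaussian relay network achieves its cut-set bound within a constant that does not depend on the power [8]. Such results rely on describing signals down to the noise level. Under a covertness constraint, an error of that size would be detected. The signals must lie essentially in the warden's null space, while the signal of each transmitter takes only as many values as its link can describe.

In this paper, we determine the cost of these two requirements for $T$ transmitters with links of equal capacity $C$ and a warden with $m$ antennas. Write $k=T-m$. For almost all gains, we prove the following.

1. The covert capacity tends to $kC$ as $P\to\infty$, while general message sets achieve at most $TC/(m+1)$. The ratio can exceed $T/4$.
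2. If $m,k\ge2$ and $C\ge1$ is fixed, the power needed to reach $(1-\epsilon)kC$ is $\exp\Theta(\epsilon^{-\tau-1})$ as $\epsilon\to0$, where $\tau=(m-1)(k-1)$.
3. If $m,k\ge2$, the largest gap to the cut-set bound is $\Theta\big((\log P)^{\tau/(\tau+1)}\big)$. The cut-set bound is therefore not achievable within a constant.

The number $\tau$ is the transcendence degree of the cross-ratios of the warden's matrix. Our upper and lower bounds agree in order, but we do not match their constants.

The achievability scheme uses constellations of polynomials evaluated at the cross-ratios. We superimpose layers of geometrically decreasing size so that almost no power is wasted. For the converse, we extract from an arbitrary code a random vector $X$ whose entropy barely increases when an independent copy, multiplied by a cross-ratio, is subtracted from it. We then show that replacing the cross-ratio by a polynomial of degree $D$ with $D$-bit coefficients multiplies the bound on this increase by only $O(D)$. Some such polynomial takes a tiny nonzero value, and for that value the increase must be large.

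Several earlier works are closely related. Networks with rate-limited links to cooperating transmitters are studied without a warden in [9], [10], and the latter uses lattice codes. Polynomial constellations come from real interference alignment [11] and from the construction of Konyagin and Łaba [12]. Arithmetic effects on Gaussian network capacity were found in [13], and the slow convergence of alignment was proved for vector-space schemes in [14]. Our converse applies to all codes.

The closest mathematical result is that of Conlon and Lim [15]: $|A+\theta A|\ge e^{c\sqrt{\log|A|}}|A|$ for finite $A\subset\mathbb R$ and transcendental $\theta$. Applied to a codebook, a bound of this form loses only $O(\sqrt n)$ bits. It also needs exact cancellation, which covertness does not provide. Our inequality avoids both difficulties, and it extends their theorem to several dilates. For an integer dilate, bounds logarithmic in its size are known [16], [17]. The degree and bit length of a polynomial also serve as a complexity measure in Tao's work on sum-difference exponents [18]. Applying the usual sumset inequalities term by term gives a factor that grows at least as $D^{\tau+1}$, which is too large to prove an unbounded gap.

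Our proof borrows three ideas: Petridis's use of a minimizing subset [19], the fibring inequality of Gowers, Green, Manners, and Tao [20], and Tao's entropic Balog–Szemerédi–Gowers argument [21].

*Notation:* Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. Shannon entropy and differential entropy are denoted by $H$ and $h$. A tuple $x=(x_1,\dots,x_T)$ of vectors is viewed as a matrix with $T$ rows. Its Euclidean norm is $\|x\|$, and $x_S=(x_t)_{t\in S}$. For sets of numbers, $A+\theta A=\{a+\theta a':a,a'\in A\}$. Unless stated otherwise, $c$ denotes a positive constant that depends only on the channel matrices and may change from line to line.

Section II states the problem, and Section III describes the warden's null space. Section IV presents the results, Section V gives examples, and Section VI concludes. The theorems are proved in the appendices.

## II. Problem Statement

### A. Channel and Covertness Constraint

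For an input $X\in\mathbb R^T$, the receiver and the warden observe
$$B=\mathsf HX+N_B,\qquad E=\mathsf GX+N_E .$$
The matrices $\mathsf H\in\mathbb R^{\ell\times T}$ and $\mathsf G\in\mathbb R^{m\times T}$ are known to all terminals, and $1\le m<T$. The noise components are independent standard Gaussians, also across time. The innocent input is $0$, and $q_0$ denotes the law of $N_E$.

**Definition 1.** A $(2^{nR},n)$ code with link capacity $C$ and power $P$ consists of:

- a source encoder that maps a uniform message $M\in[\lfloor2^{nR}\rfloor]$ to indices $W_t\in[\lfloor2^{nC}\rfloor]$, for $t\in[T]$;
- an encoder at each Transmitter $t$ that maps $W_t$ to $X_t\in\mathbb R^n$ with $\|X_t\|^2\le nP$;
- a decoder that maps $B^n$ to an estimate $\hat M$.

All these maps may depend on a random variable $\Omega$ that is independent of the message and the noise and is hidden from the warden. This covers secret keys, shared dithers, and private randomness.

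**Definition 2.** A rate $R$ is achievable if there is a sequence of codes with
$$\mathbb P\{\hat M\ne M\}\to0,\qquad \|p_{E^n}-q_0^{\otimes n}\|_1\to0 .$$
The covert capacity $\mathcal C_{\rm CC}(C,P)$ is the supremum of the achievable rates.

### B. Special Case: General Message Sets

In the model of [6], the message consists of independent parts $M_s$ with rates $R_s$, and Transmitter $t$ knows the parts indexed by a set $\mathcal I_t$. The links can carry these parts if $\sum_{s\in\mathcal I_t}R_s\le C$ for every $t$. We denote by $\mathcal C_{\rm MS}(C,P)$ the supremum of the achievable sum rates over all such assignments.

## III. The Warden's Null Space

We say that $\mathsf G$ is *in general position* if every $m$ of its columns are linearly independent. This is assumed throughout. Define
$$k=T-m,\qquad r=\dim \mathsf H(\ker\mathsf G),\qquad L=\tfrac12\log P .$$
The null space of $\mathsf G$ is described by equations
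$$x_{k+i}=\sum_{j=1}^ka_{ij}x_j,\qquad i\in[m],\tag{1}$$
and every $a_{ij}$ is nonzero by Cramer's rule. Moreover, for any set $S$ of $k$ transmitters and any tuple $x$ of vectors of any dimension,
$$\|x\|\le c\,(\|x_S\|+\|\mathsf Gx\|).\tag{2}$$

**Definition 3 (Cross-Ratios).** The cross-ratios of $\mathsf G$ are
$$\lambda_{ij}=\frac{a_{ij}a_{11}}{a_{i1}a_{1j}},\qquad i\in[m],\ j\in[k].$$
We denote by $\tau$ the largest number of them that are algebraically independent over $\mathbb Q$.

The cross-ratios do not change when a transmitter rescales its signal. Since $\lambda_{1j}=\lambda_{i1}=1$, we have $\tau\le(m-1)(k-1)$.

**Definition 4 (Typical Matrix).** Let $m,k\ge2$ and $\lambda=(\lambda_{ij})_{i,j\ge2}$. We call $\mathsf G$ typical if $\tau=(m-1)(k-1)$ and, for some $c$ and every nonzero integer polynomial $p$ in $\tau$ variables,
$$\log|p(\lambda)|\ge-c\,(1+\deg p+\log\|p\|_\infty)^{\tau+1}.\tag{3}$$
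Norms of polynomials are those of their coefficient vectors.

Mikhailov [22] proved that Lebesgue-almost every point of $\mathbb R^\tau$ satisfies (3), with a constant depending on the point. For fixed last $m$ columns of $\mathsf G$, the matrix $(a_{ij})$ is an invertible linear function of the other columns. For a fixed first row and column of $(a_{ij})$, the vector $\lambda$ is an invertible linear function of the other entries. By Fubini's theorem, almost every $\mathsf G$ is therefore typical.

The phrase *almost all gains* means almost every $\mathsf G$ and, given $\mathsf G$, almost every $\mathsf H$.

For $\tau\ge1$, let $\mathcal P_D$ be the set of polynomials in $\tau$ variables with degree less than $D$ in each variable and coefficients in $\{0,\dots,2^D-1\}$. It has $2^{D^{\tau+1}}$ elements. Each element $p$, and each difference $p$ of two elements, satisfies $\|p\|_1\le2^{(\tau+1)D}$.

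## IV. Main Results

### A. Bounds on the Covert Capacity

We compare the capacity with the cut-set value $\bar C=\min\{kC,rL\}$. The first term arises because any $k$ transmitters determine a vector in the null space. The second is, up to a constant, the capacity of the receiver's channel restricted to that space. Below, the threshold for "large $L$" depends only on the channel matrices.

**Theorem 1 (Achievability).** *Let $\mathsf G$ be in general position. Suppose that $r=k$, or that $\mathsf H$ lies outside a null set depending on $\mathsf G$. The following hold for all $C\ge0$ and all large $L$.*

1. *If $\mathsf G$ is typical, then $\mathcal C_{\rm CC}\ge\bar C\,\big(1-cL^{-1/(\tau+1)}\big)$.*
2. *If $\tau=0$, then $\mathcal C_{\rm CC}\ge\bar C-c\log L$. If also $r=k$, then $\mathcal C_{\rm CC}\ge\bar C-c$.*

*The codes are deterministic and keyless, and $p_{E^n}=q_0^{\otimes n}$ for every message.*

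Theorem 1 is proved in Appendix A.

**Theorem 2 (Converse).** *Let $\mathsf G$ be in general position and let $\mathsf H$ be arbitrary. For $P\ge1$,*
$$\mathcal C_{\rm CC}\le\min\{kC,\ rL+c\}.\tag{4}$$
*If $\tau\ge1$, then for all $C\ge1$ and all large $L$,*
$$\mathcal C_{\rm CC}\le kC\,\big(1-cL^{-1/(\tau+1)}\big).\tag{5}$$

Theorem 2 is proved in Appendix B. Define the largest gap at power $P$ by
$$\Delta(P)=\sup_{C\ge0}\,[\bar C-\mathcal C_{\rm CC}(C,P)].$$

**Corollary 1 (Order of the Loss).** *Let $m,k\ge2$. For almost all gains, $\tau=(m-1)(k-1)$ and, as $P\to\infty$,*
$$\Delta(P)=\Theta\big(L^{\tau/(\tau+1)}\big),\qquad kC-\mathcal C_{\rm CC}=\Theta\big(CL^{-1/(\tau+1)}\big).$$
*The second estimate is uniform over $1\le C\le rL/k$.*

**Corollary 2 (Bounded Gap).** *Let $\mathsf G$ be in general position and $r=k$. Then $\Delta(P)$ stays bounded as $P\to\infty$ if and only if every $\lambda_{ij}$ is algebraic.*

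Both corollaries follow from Theorems 1 and 2. For the lower bound on $\Delta(P)$, take $C=rL/k$ in (5).

**Remark 1.** The converse uses covertness only to conclude that the signal energy reaching the warden is $o(n)$ with high probability. It therefore holds against a warden that only measures energy.

### B. General Message Sets

**Theorem 3.** *If $\mathsf G$ is in general position, then $\mathcal C_{\rm MS}\le TC/(m+1)$. For almost every $\mathsf H$ and each $C$, equality holds when $P$ is large enough.*

Theorem 3 is proved in Appendix C. Together with Theorems 1 and 2, it shows that for almost all gains and $C>0$,
$$\lim_{P\to\infty}\frac{\mathcal C_{\rm CC}}{\mathcal C_{\rm MS}}=\frac{(T-m)(m+1)}{T}.$$
For $T=2m+1$, this ratio exceeds $T/4$.

### C. An Entropy Inequality for Polynomial Dilates

For a random vector $X$ with an independent copy $X'$, let
$$\delta_\theta(X)=h(X+\theta X')-h(X)\ \ge0 .$$

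**Theorem 4.** *Let $X$ be a random vector in $\mathbb R^\nu$ with finite second moment and finite differential entropy. Let $\theta_1,\dots,\theta_\tau$ be nonzero real numbers. Let $p$ be an integer polynomial of degree at most $d$ in each variable, with $\|p\|_1\le2^b$ for an integer $b\ge0$. Then*
$$\delta_{p(\theta_1,\dots,\theta_\tau)}(X)\le5(\tau d+2b+2)\Big(\delta_{-1}(X)+\sum_{i=1}^\tau\delta_{\theta_i}(X)\Big).\tag{6}$$
*The same inequality holds for finitely supported $X$, with $H$ in place of $h$.*

Theorem 4 is proved in Appendix D. We use it together with the Ruzsa distance
$$d(U;V)=h(U-V)-\tfrac12h(U)-\tfrac12h(V),$$
evaluated on independent copies. This quantity is symmetric and is unchanged when both arguments are multiplied by the same nonzero number. It also satisfies the triangle inequality [21], [23], because for independent $U,V,W$,
$$h(U-W)-h(W)=I(U;U-W)\le I(U;U-V,V-W)\le h(U-V)+h(V-W)-h(V)-h(W).$$
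The same statements hold for $H$.

**Corollary 3.** *For each $\tau\ge1$ there is $c_\tau>0$ such that, for all algebraically independent real numbers $\theta_1,\dots,\theta_\tau$ and every finite $A\subset\mathbb R$ with $|A|\ge2$,*
$$|A+\theta_1A+\dots+\theta_\tau A|\ge2^{c_\tau(\log|A|)^{\tau/(\tau+1)}}|A| .$$

*Proof.* Write the left side as $2^\gamma|A|$, and let $X$ be uniform on $A$. Then $\delta_{\theta_i}(X)\le\gamma$, and the triangle inequality gives $\delta_{-1}(X)\le2\gamma$.

Let $D$ be the least integer with $D^{\tau+1}>4\log|A|$. There are at most $|A|^4$ ratios of differences of elements of $A$. Hence some $p\in\mathcal P_D$ has a value $p(\theta)$ that is not such a ratio. Then $X+p(\theta)X'$ determines $(X,X')$, so $\delta_{p(\theta)}(X)=\log|A|$. By (6), $\log|A|=O_\tau(D\gamma)$, which proves the claim. ∎

The case $\tau=1$ is the theorem of [15]. The sets $A=\{p(\theta):p\in\mathcal P_D\}$ show that the exponent $\tau/(\tau+1)$ cannot be increased.

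## V. Examples

### A. MAC with One Helper

Let $E=X_1+X_2+X_3+N_E$, as in the Gaussian example of [6]. Here $k=2$ and $\tau=0$. If the helper must know both messages, its link limits the sum rate to $C$.

For almost every $\mathsf H$ and large $P$, the best message assignment gives each pair of transmitters one message and achieves $3C/2$. If the source instead uses integer constellations and tells the helper only $X_1+X_2$, the rate tends to $2C$.

### B. MAC with Two Helpers

Let the receiver observe $(X_1,X_2)$ in noise. Let the warden observe
$$(X_1+X_2-X_3,\ \ X_1+\lambda X_2-X_4)$$
in noise, where $\lambda\notin\{0,1\}$. The only nontrivial cross-ratio is $\lambda$, and $\bar C=2\min\{C,L\}$. Message sets achieve at most $4C/3$.

For $\lambda=\sqrt2$, the capacity is within a constant of $\bar C$. For $\lambda=\pi$ and $C=L$, it is at most $2L-c\sqrt L$ for large $L$. For almost every $\lambda$, the capacity at $C=L$ is $2L-\Theta(\sqrt L)$.

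## VI. Conclusions

When cooperation is rate-limited, describing the signals to the transmitters can be much more efficient than assigning messages to them. The power needed to obtain this gain is governed by the transcendence degree of the warden's cross-ratios. For almost all real gains, equal link capacities, and $2\le m\le T-2$, we determined the order of the resulting loss. Its leading constant, and the corresponding question for bosonic MACs, remain open.

## Appendix A: Proof of Theorem 1

### A. Constellation

**Lemma 1.** *Suppose that $\mathsf G$ is typical or that $\tau=0$. For every large real $\Lambda$, there is a set $\mathcal S\subset[-2^\Lambda,2^\Lambda]$ whose points are at least $1$ apart and that satisfies, for all $i\in[m]$,*
$$\log|\mathcal S|\ge\Lambda-c,\qquad\log|\lambda_{i1}\mathcal S+\dots+\lambda_{ik}\mathcal S|\le\Lambda+c\Lambda^{\tau/(\tau+1)}.$$

*Proof.* First let $\tau=0$. Take an integral basis $\omega_1,\dots,\omega_d$ of the number field generated by the cross-ratios, and set
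$$\mathcal A=\Big\{\sum_sz_s\omega_s:\ z_s\in\{0,\dots,N-1\}\Big\}.$$
All conjugates of the elements of $\mathcal A-\mathcal A$ have modulus at most $c_0N$, for a constant $c_0$. A nonzero algebraic integer has norm of modulus at least $1$. Hence the points of $\mathcal A$ are at least $(c_0N)^{1-d}$ apart.

Take $N=\lfloor2^{\Lambda/d}/c_0\rfloor$ and $\mathcal S=(c_0N)^{d-1}\mathcal A$. Choose a positive integer $q$ such that every $q\lambda_{ij}$ is an algebraic integer. The elements of $q\sum_j\lambda_{ij}\mathcal A$ have integer coordinates of size at most $cN$. There are thus at most $cN^d$ of them, as required.

Now let $\mathsf G$ be typical. The values $p(\lambda)$, for $p\in\mathcal P_D$, have modulus at most $2^{cD}$. Let $\mathcal A_D$ be this set of values, scaled to have largest modulus $1$. By (3), its points are at least $2^{-\beta D^{\tau+1}}$ apart, for a constant $\beta\ge1$. Each $\lambda_{ij}$ is either $1$ or one of the variables, so
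$$\log\Big|\sum_j\lambda_{ij}\mathcal A_D\Big|\le(D+1)^\tau(D+\log k)\le D^{\tau+1}+cD^\tau.\tag{7}$$

We choose the layers as follows. Set $e_1=\Lambda$. As long as $e_s\ge\max\{20,2\beta+2\}$, let $D_s$ be the largest integer for which
$$b_s:=D_s^{\tau+1}\le\frac{e_s}{2\beta+2},$$
and set $e_{s+1}=e_s-b_s$. Then $b_s\ge1$. By maximality, $b_s$ is also at least a fixed fraction of $e_s$, so the $e_s$ decrease geometrically. Summing over the layers gives
$$\Lambda-c\le\sum_sb_s\le\Lambda,\qquad\sum_sD_s^\tau\le c\Lambda^{\tau/(\tau+1)},\qquad\sum_s2^{-e_s/4}\le\frac{2^{-5}}{1-2^{-1/4}}<\frac14.\tag{8}$$

Draw independent multipliers $\xi_s$ uniformly from $[0,2^{\Lambda-e_s/4}]$. Map each label $y\in\prod_s\mathcal A_{D_s}$ to the point $\sum_s\xi_sy_s\in[-2^\Lambda,2^\Lambda]$.

Fix a label $y$. At most $2^{\Lambda-e_s+b_s}$ labels differ from $y$ in layer $s$ and agree with it in all later layers. Conditioned on the multipliers other than $\xi_s$, each of them is mapped within distance $1$ of the image of $y$ with probability at most $2^{1+\beta b_s-\Lambda+e_s/4}$. The probability that this happens for some label is therefore at most
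$$\sum_s2^{1+(\beta+1)b_s-3e_s/4}\le\sum_s2^{1-e_s/4}<\tfrac12 .$$

For some choice of the multipliers, at least half of the labels thus have no other label mapped within distance $1$. Let $\mathcal S$ be the set of their images. Since
$$\sum_j\lambda_{ij}\mathcal S\subset\sum_s\xi_s\Big(\sum_j\lambda_{ij}\mathcal A_{D_s}\Big),$$
the lemma follows from (7) and (8). ∎

### B. Encoding and Covertness

By lowering the power, we may assume that $L$ is an integer. Take $\mathcal S$ from Lemma 1 with $\Lambda=rL/k$, and let $\mathcal U=2^{L-\Lambda}\mathcal S$. For $u\in\mathcal U^k$, send
$$x_j=\frac{\kappa u_j}{a_{1j}}\quad(j\in[k]),\qquad x_{k+i}=\frac{\kappa a_{i1}}{a_{11}}\sum_j\lambda_{ij}u_j\quad(i\in[m]).$$
The constant $\kappa>0$ depends only on $\mathsf G$ and is chosen so that $|x_t|\le2^L=\sqrt P$.

These inputs satisfy (1), so the warden observes only noise. Each transmitter uses at most $2^{C^*}$ symbols, where
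$$kC^*=rL+cL^{\tau/(\tau+1)}.$$
The links can therefore carry the symbols for a fraction $\alpha=\min\{1,C/C^*\}$ of the channel uses. The transmitters are silent during the others.

### C. Reliability

The receiver observes $B=\mathsf H'U+N_B$, where $\mathsf H'$ is an $\ell\times k$ matrix of rank $r$. Let $U,U'$ be independent and uniform on $\mathcal U^k$, and let
$$\pi=\mathbb P\{\|\mathsf H'(U-U')\|_\infty<1\}.$$
The integer vector $\lfloor\mathsf H'U\rfloor-\lfloor B\rfloor$ has bounded second moment and hence bounded entropy. Since Shannon entropy is at least collision entropy,
$$I(U;B)\ge H(\lfloor\mathsf H'U\rfloor)-c\ge-\log\pi-c .$$

If $r=k$, then $\mathsf H'$ is injective and $\pi\le c|\mathcal U|^{-k}$. Thus $I(U;B)\ge rL-c$.

Otherwise, after discarding a null set of matrices $\mathsf H$, we have $r=\ell<k$. Let $\mathsf H'$ be uniform on $[-a,a]^{r\times k}$, for an integer $a\ge1$. For $w\ne0$,
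$$\mathbb P\{\|\mathsf H'w\|_\infty<1\}\le\|w\|_\infty^{-r}.$$
For $z\ge2^{L-\Lambda}$, at most $(3z2^{\Lambda-L})^k$ points of $\mathcal U^k$ lie within maximum-norm distance $z$ of a given $u$. Summing over dyadic $z$ and using $k>r$,
$$\sum_{u'\ne u}\|u-u'\|_\infty^{-r}\le c\,2^{k(\Lambda-L)}2^{(k-r)L}=c .$$
Hence $\mathbb E\pi\le c|\mathcal U|^{-k}$.

By Markov's inequality and the Borel–Cantelli lemma, almost every $\mathsf H'$ satisfies $\pi\le L^2|\mathcal U|^{-k}$ for all large integers $L$. The map $\mathsf H\mapsto\mathsf H'$ is linear and onto. Thus $I(U;B)\ge rL-c\log L$ for almost every $\mathsf H$ and all large $L$.

The channel coding theorem now gives
$$\mathcal C_{\rm CC}\ge\alpha I(U;B)\ge\bar C\,\frac{I(U;B)}{rL+cL^{\tau/(\tau+1)}} .$$
Since $\bar C\le rL$, both parts of the theorem follow. ∎

## Appendix B: Proof of Theorem 2

### A. From Codes to Packings

**Lemma 2.** *Let $R$ be achievable and $0<\rho\le1$. For all large $n$, there is a set $\mathcal X\subset(\mathbb R^n)^T$ with the following properties.*

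1. *Each coordinate $x_t$ takes at most $2^{nC}$ values on $\mathcal X$.*
2. *Every $x\in\mathcal X$ has $\|x\|^2\le TnP$ and $\|\mathsf Gx\|^2\le n^{3/4}$.*
3. *Distinct $x,x'\in\mathcal X$ have $\|\mathsf H(x-x')\|\ge\rho\sqrt n$.*
4. *$\log|\mathcal X|\ge n(R-2\rho^2)-4$.*

*Proof.* Let the warden raise an alarm when $\|E^n\|^2>mn+n^{3/4}/2$. Given an input with $\|\mathsf Gx\|^2=u$, this statistic has mean $mn+u$ and variance $2mn+4u$. By Chebyshev's inequality, the alarm probability is $O(n^{-1/2})$ when $u=0$. It is $1-O(n^{-1/2})$, uniformly, when $u>n^{3/4}$. Covertness therefore implies
$$\mathbb P\{\|\mathsf GX\|^2>n^{3/4}\}\to0 .$$

For each $n$, fix a value of $\Omega$ so that the sum of this probability and the error probability still tends to zero. Call a message *good* if its codeword has $\|\mathsf Gx\|^2\le n^{3/4}$ and error probability at most $1/2$. For large $n$, at least half of the messages are good.

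Suppose that $N$ good messages have $\mathsf Hx$ in a common ball of radius $\rho\sqrt n$. Under the uniform distribution on these messages, the mutual information with $B^n$ is at most $\frac12n\rho^2\log e$. By Fano's inequality, it is at least $\frac12\log N-1$. Hence
$$\log N\le2n\rho^2+2.\tag{9}$$
A maximal set of good codewords with property 3 therefore has property 4. ∎

### B. The Cut-Set Bound

By (2), two elements of $\mathcal X$ that agree in $k$ coordinates are $O(n^{3/8})$ apart. Property 3 forces them to be equal for large $n$. Thus $|\mathcal X|\le2^{nkC}$, and letting $\rho\to0$ gives $R\le kC$.

Next take $\rho=1$. The points $\mathsf Hx$ are $\sqrt n$ apart and have norm at most $c\sqrt{nP}$. They lie within $O(n^{3/8})$ of a subspace of dimension $rn$. Projecting onto this subspace and comparing volumes gives $|\mathcal X|\le(c\sqrt P)^{rn}$. This proves (4).

### C. Reducing the Dimension

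From now on, let $\tau\ge1$, $C\ge1$, $L\ge1$, and $\rho=L^{-1/2}$. In particular, $k\ge2$. Set $\nu=\lceil nC/L\rceil$.

Let $\Phi$ be a $\nu\times n$ matrix with independent $\mathcal N(0,1/(n\nu))$ entries, and apply it to every coordinate of every $x\in\mathcal X$. For $y\in\mathbb R^n$, the variable $\|\Phi y\|^2$ is distributed as $(\|y\|^2/n)(\chi^2_\nu/\nu)$. The Chernoff bound gives $\mathbb P\{\chi_\nu^2/\nu\le z^2\}\le(2z)^\nu$ for $0<z<1$.

There are at most $2^{2kL\nu}$ pairs in $\mathcal X$, and each pair differs by at least $c\rho\sqrt n$ in some coordinate. Take $z=2^{-2kL-3}$. With probability at least $1-4^{-\nu}$, all the images are then at least $c\rho z$ apart.

Let $\sigma=4n^{-1/8}$. By Markov's inequality, the expected fraction of images $x$ that violate $\|x\|^2\le16TP$ or $\|\mathsf Gx\|\le\sigma$ is at most $1/8$. We can therefore fix $\Phi$ so that the separation holds and at least half of the images satisfy both bounds. Let $\mathcal D\subset(\mathbb R^\nu)^T$ be the set of these images.

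Since $\sigma\to0$, inequality (2) gives a constant $c_1$ such that, for large $n$,
$$\|x\|\le2^{c_1L},\qquad\|x_S-x'_S\|\ge2^{-c_1L}\tag{10}$$
for all distinct $x,x'\in\mathcal D$ and all sets $S$ of size $k$. In particular, any $k$ coordinates determine an element of $\mathcal D$. Each coordinate still takes at most $2^{nC}$ values. Define
$$\Gamma:=nkC-\log|\mathcal D|\le n(kC-R+2/L)+5.\tag{11}$$

### D. Dilation by a Cross-Ratio

Let $X$ be uniform on $\mathcal D$. For $j\in[k]$, let $\mu_j(x)$ be the law of $X_j$ given $X_{[k]\setminus\{j\}}=x_{[k]\setminus\{j\}}$. Since $H(X_{[k]})=nkC-\Gamma$,
$$\mathbb E\,H(\mu_j(X))\ge nC-\Gamma.\tag{12}$$
By (10), the points in the support of $\mu_j(x)$ are at least $2^{-c_1L}$ apart.

Given $X$, draw $X'_j\sim\mu_j(X)$ independently for $j\in[k]$. Let $V_j=X'_j+N_j$, where the $N_j$ are independent and uniform on the ball of radius $\sigma$ in $\mathbb R^\nu$. Let $v$ be the logarithm of the volume of this ball. For large $n$, the translates of the ball by the support points are disjoint, so
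$$h(V_j\mid X=x)=H(\mu_j(x))+v.\tag{13}$$

Fix $i\in[m]$ and $2\le j\le k$, and let $Q=X_{[k]\setminus\{1,j\}}$. Each of the triples
$$(X_1,X_j,Q),\qquad(X'_1,X_j,Q),\qquad(X_1,X'_j,Q)$$
gives the first $k$ coordinates of a unique element of $\mathcal D$. Let $Z_0,Z_1,Z_2$ be the coordinates with index $k+i$ of these three elements, and let $Z=(Z_0,Z_1,Z_2)$.

The tuple $(X'_1,Z_1,Q)$ consists of $k$ coordinates of the second element, so it determines $X_j$. Similarly, $(X'_j,Z_2,Q)$ determines $X_1$. Using (12), we obtain
$$\begin{aligned}H(X'_1,X'_j,Z\mid Q)&\ge H(X_1,X_j\mid Q)+H(X'_1,X'_j\mid X)\\&\ge(2nC-\Gamma)+2(nC-\Gamma).\end{aligned}$$
Each of the five variables on the left has entropy at most $nC$. Therefore
$$I(X'_1,X'_j;Z\mid Q)\le nC+3\Gamma.\tag{14}$$

Let $Y=a_{i1}V_1+a_{ij}V_j$. The elements of $\mathcal D$ satisfy (1) up to an error of norm at most $c\sigma$. Hence $Y$ lies within $c\sigma$ of
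$$Z_1+Z_2-Z_0-\sum_{s\in[k]\setminus\{1,j\}}a_{is}X_s,$$
which is a function of $(Z,Q)$. By data processing and (14),
$$\begin{aligned}h(Y\mid X)\le h(Y\mid Q)&=I(Y;Z\mid Q)+h(Y\mid Z,Q)\\&\le nC+3\Gamma+v+c\nu .\end{aligned}$$

In the rest of the proof, $d$ and $\delta$ are evaluated under the conditional laws given $X=x$, and $\mathbb E$ averages over $x$. Combining the last bound with (12) and (13) gives
$$\mathbb E\,d\Big(V_1;-\frac{a_{ij}}{a_{i1}}V_j\Big)\le4\Gamma+c\nu.\tag{15}$$
Apply (15) with $i=1$ and multiply both arguments by $\lambda_{ij}$. This gives the same bound for $\mathbb E\,d\big(\lambda_{ij}V_1;-(a_{ij}/a_{i1})V_j\big)$. The triangle inequality then yields
$$\mathbb E\,\delta_{-\lambda_{ij}}(V_1)=\mathbb E\,d(V_1;\lambda_{ij}V_1)+\tfrac\nu2\log|\lambda_{ij}|\le8\Gamma+c\nu.\tag{16}$$
Since $\lambda_{1j}=1$, this includes a bound on $\mathbb E\,\delta_{-1}(V_1)$.

### E. Dilation by a Small Polynomial Value

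Choose algebraically independent numbers $\theta_1,\dots,\theta_\tau$ among the $-\lambda_{ij}$. The polynomials in $\mathcal P_D$ take $2^{D^{\tau+1}}$ distinct values at $\theta$, all of modulus at most $2^{cD}$. By the pigeonhole principle, there are $D\le cL^{1/(\tau+1)}$ and a difference $p$ of two elements of $\mathcal P_D$ such that $\zeta=p(\theta)$ satisfies
$$0<|\zeta|\le2^{-2c_1L-2}.$$
The number $\zeta$ does not depend on $n$.

Let $y,y'$ range over the support of $\mu_1(x)$. By (10), the points $y+\zeta y'$ that correspond to distinct pairs $(y,y')$ are at least $|\zeta|2^{-c_1L}$ apart. For large $n$, this distance exceeds $4\sigma$. Thus, for an independent copy $\tilde V_1$ of $V_1$, the sum $V_1+\zeta\tilde V_1$ determines both support points. Its differential entropy is therefore at least $2H(\mu_1(x))+v$. By (12) and (13),
$$\mathbb E\,\delta_\zeta(V_1)\ge nC-\Gamma .$$

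On the other hand, applying Theorem 4 for each $x$ and using (16) gives
$$\mathbb E\,\delta_\zeta(V_1)\le cD(\Gamma+\nu).$$
The two bounds imply $\Gamma+\nu\ge c\,nCL^{-1/(\tau+1)}$. We substitute (11), divide by $n$, and let $n\to\infty$. Since $C\ge1$,
$$kC-R\ge C\big(cL^{-1/(\tau+1)}-3/L\big).$$
Because $\tau\ge1$, the first term dominates for large $L$. This proves (5). ∎

## Appendix C: Proof of Theorem 3

Suppose that $M_s$ is known to at most $m$ transmitters. As in Lemma 2, fix $\Omega$ so that at least half of the message tuples are good. Then fix the other messages so that at least half of the values of $M_s$ are good.

The corresponding codewords agree in at least $k$ coordinates. By (2), they are $O(n^{3/8})$ apart. Inequality (9) thus applies for every $\rho>0$, and $R_s=0$. Every message of positive rate is therefore known to at least $m+1$ transmitters, and
$$(m+1)\sum_sR_s\le\sum_t\sum_{s\in\mathcal I_t}R_s\le TC .$$

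For achievability, take $T$ messages of rate $C/(m+1)$. Give message $s$ to Transmitters $s,\dots,s+m$, with indices modulo $T$. Each such group supports a nonzero vector in $\ker\mathsf G$, and almost every $\mathsf H$ annihilates none of these $T$ vectors. The groups take turns, each sending a scalar Gaussian channel code along its vector. The warden observes only noise, and the rates are supported when $P$ is large enough. ∎

## Appendix D: Proof of Theorem 4

We give the proof for differential entropy. It applies unchanged to Shannon entropy and finitely supported vectors, except that dilation then leaves the entropy fixed. We may assume that $\zeta=p(\theta_1,\dots,\theta_\tau)\ne0$.

### A. Vectors with Side Information

An *ensemble* is a pair $\mathbf Y=(Y,V)$, where $Y$ is a random vector with finite second moment, $V$ is side information, and $h(\mathbf Y):=h(Y\mid V)$ is finite. For $g\ne0$, let $g\mathbf Y=(gY,V)$.

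The sum of $\mathbf X=(X,U)$ and $\mathbf Y=(Y,V)$ is the ensemble $(X+Y,(U,V))$. It is always formed from independent copies, even when the two ensembles are the same. Define
$$J(\mathbf X,\mathbf Y)=h(\mathbf X+\mathbf Y)-h(\mathbf Y)=I(X;X+Y\mid U,V).$$
This quantity is nonnegative, so adding an ensemble never decreases entropy. It is unchanged when both arguments are dilated by the same factor. By data processing, it does not increase when an ensemble is added to its second argument.

Set $\theta_0=-1$, and let
$$\delta_\theta(\mathbf Y)=J(\theta\mathbf Y,\mathbf Y),\qquad\delta(\mathbf Y)=\sum_{i=0}^\tau\delta_{\theta_i}(\mathbf Y).$$

We need a form of the fibring inequality of [20]. For independent $\mathbf X$ and $\mathbf Y$, let $S=X+Y$ and $\mathbf X^*=(X,(U,V,S))$. The chain rule gives
$$h(\mathbf X+\mathbf Y)+h(\mathbf X^*)=h(\mathbf X)+h(\mathbf Y).\tag{17}$$
In particular, $\mathbf X^*$ is an ensemble. Let primes denote an independent copy of all these variables. Conditionally on $(U,V,U',V')$,
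$$\begin{aligned}h(X+\theta X')+h(Y+\theta Y')&=h(S+\theta S')+h(X+\theta X'\mid S+\theta S')\\&\ge h(S+\theta S')+h(X+\theta X'\mid S,S').\end{aligned}$$
Subtracting (17) and summing over $\theta=\theta_0,\dots,\theta_\tau$ gives
$$\delta(\mathbf X+\mathbf Y)+\delta(\mathbf X^*)\le\delta(\mathbf X)+\delta(\mathbf Y).\tag{18}$$

### B. Choice of the Side Information

Let $K=\tau d+2b+2$ and
$$F(\mathbf Y)=\delta(\mathbf Y)-h(\mathbf Y)/K .$$
Consider all ensembles $(X,U)$ whose first component has the law given in the theorem. On this class, $F\ge-h(X)/K$.

Fix $\epsilon>0$. Choose $\mathbf X_0=(X,U)$ in the class so that $F(\mathbf X_0)$ is within $\epsilon$ of the infimum and $F(\mathbf X_0)\le F(X)$. Here $X$ stands for the ensemble without side information. Since $\delta(\mathbf X_0)\ge0$,
$$I(X;U)\le K\delta(X).\tag{19}$$

Let $\mathbf Y$ be any ensemble and $g\ne0$, and apply (17) and (18) to $g\mathbf X_0$ and $\mathbf Y$. The ensemble $(g\mathbf X_0)^*$ equals $g\mathbf X_1$ for some $\mathbf X_1$ in the same class. Dilation by $g$ changes $F$ by a constant. Therefore
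$$F(\mathbf Y+g\mathbf X_0)\le F(\mathbf Y)+F(\mathbf X_0)-F(\mathbf X_1)\le F(\mathbf Y)+\epsilon.\tag{20}$$

### C. Growth of Repeated Sums

Let $\mathbf Y_0=\mathbf X_0$ and
$$\mathbf Y_{s+1}=\mathbf Y_s+\eta_s\mathbf Y_s,\qquad 0\le s<K,$$
where the list $(\eta_s)$ consists of $2b+2$ copies of $-1$ and $d$ copies of each of $\theta_1,\dots,\theta_\tau$.

Each $\mathbf Y_s$ is obtained from $\mathbf X_0$ by adding fewer than $2^K$ dilates of $\mathbf X_0$. By (20), $F(\mathbf Y_s)\le F(X)+2^K\epsilon$. With $\delta'=\delta(X)+2^K\epsilon$, this reads
$$0\le\delta(\mathbf Y_s)\le\phi_s:=\delta'+\frac{h(\mathbf Y_s)-h(X)}K .$$
It follows that $\phi_{s+1}-\phi_s=\delta_{\eta_s}(\mathbf Y_s)/K\le\phi_s/K$. Also $\phi_0\le\delta'$. Hence
$$h(\mathbf Y_K)-h(\mathbf X_0)=K(\phi_K-\phi_0)\le K(e-1)\delta'\le2K\delta'.$$

Call $\pm\theta_1^{\alpha_1}\cdots\theta_\tau^{\alpha_\tau}$ a *signed monomial* if $0\le\alpha_i\le d$ for all $i$. In the expansion of $\mathbf Y_K$ as a sum of dilates of $\mathbf X_0$, every signed monomial occurs at least $2^{2b+1}$ times. Removing summands cannot increase entropy. Consequently,
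$$h(g_1\mathbf X_0+\dots+g_N\mathbf X_0)\le h(\mathbf X_0)+2K\delta'\tag{21}$$
for all signed monomials $g_1,\dots,g_N$ with $1\le N\le2^{2b+1}$.

### D. From Independent Copies to One Copy

Write $\zeta=g_1+\dots+g_q$ as a sum of $q\le2^b$ signed monomials. Let $\mathbf W_s$ be the sum of $s$ independent copies of $\mathbf X_0$.

The increments $J(\mathbf X_0,\mathbf W_s)=h(\mathbf W_{s+1})-h(\mathbf W_s)$ are nonincreasing in $s$. By (21),
$$q\,J(\mathbf X_0,\mathbf W_q)\le h(\mathbf W_{q+1})-h(\mathbf X_0)\le2K\delta'.$$

Let $\mathbf V=g_1\mathbf W_q+\dots+g_q\mathbf W_q$, formed from independent vectors $W^{(1)},\dots,W^{(q)}$. The vector
$$\zeta X+\sum_jg_jW^{(j)}=\sum_jg_j\big(X+W^{(j)}\big)$$
is a function of the vectors $X+W^{(j)}$. These are conditionally independent given $X$ and all the side information. Therefore
$$J(\zeta\mathbf X_0,\mathbf V)\le q\,J(\mathbf X_0,\mathbf W_q)\le2K\delta'.$$

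The ensemble $\mathbf X_0+\mathbf V$ has $q^2+1\le2^{2b+1}$ summands, so (21) applies to it. We obtain
$$\begin{aligned}h(\mathbf X_0+\zeta\mathbf X_0)&\le h(\mathbf X_0+\mathbf V+\zeta\mathbf X_0)\\&\le h(\mathbf X_0+\mathbf V)+J(\zeta\mathbf X_0,\mathbf V)\\&\le h(\mathbf X_0)+4K\delta'.\end{aligned}$$

Finally, we remove the side information. We have $I(X+\zeta X';U,U')\le2I(X;U)$ and $h(\mathbf X_0)=h(X)-I(X;U)$. Together with (19), these give
$$h(X+\zeta X')\le h(X)+I(X;U)+4K\delta'\le h(X)+5K\delta'.$$
Letting $\epsilon\to0$ proves (6). ∎
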